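# CONVERGENCE OF THE POTENTIAL FUNCTION METHOD FOR CLASSES SEPARATED WITH A MARGIN: A PROOF BY DOUBLE COUNTING

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Aizerman, Braverman, and Rozonoer on the number of corrections made by the potential function method. As in their work, the potential is bounded, and a finite combination of the functions in its expansion separates the classes with a positive margin. The proof adds up the entries of one finite table in two ways. It recovers the original bound without a linearization space, a weight vector, a recursion, or a rescaling of the separation function.

It is then deduced that the classes are separated in finitely many steps with probability one. For this the examples are drawn independently from a fixed distribution under which a correction has positive probability until separation occurs. The estimates behind the bound are Novikoff's; the simplification lies in how they are obtained.

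## 1. Statement of the Problem

**1. The learning problem.** Two disjoint subsets $A$ and $B$ of a set $X$ are to be distinguished. Put $s(x)=1$ on $A$ and $s(x)=-1$ on $B$. A function $f$ *separates* the classes if $s(x)f(x)>0$ throughout $A\cup B$. A learner receives points of $A\cup B$ one at a time, with their signs, and must construct such a function.

The convergence result of [1] has two parts. Theorem 1 there bounds the number of corrections on an arbitrary sequence of examples. Theorem 2 deduces that a random sequence leads to complete separation. We prove both, without using any result of [1].

**2. Assumptions.** Let $\varphi_i$ be a finite or countable system of real functions on $X$, and let $\lambda_i$ be real numbers. The potential is

$$K(x,y)=\sum_i\lambda_i^2\varphi_i(x)\varphi_i(y),\qquad K(x,x)\le D<\infty\quad(x\in A\cup B). \tag{1}$$

The series converges absolutely for $x,y\in A\cup B$, because $2|\varphi_i(x)\varphi_i(y)|\le\varphi_i(x)^2+\varphi_i(y)^2$.

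The classes are assumed to be separated with a margin $\varepsilon>0$:

$$\Psi(x)=\sum_{i=1}^N c_i\varphi_i(x),\qquad s(x)\Psi(x)\ge\varepsilon\quad(x\in A\cup B), \tag{2}$$

where $\lambda_1,\dots,\lambda_N\ne0$. We write

$$C=\sum_{i=1}^N c_i^2/\lambda_i^2 .$$

Linear independence of the $\varphi_i$, also assumed in [1], will not be needed.

**3. Earlier work.** The proof in [1] follows Novikoff [2]. The examples are mapped into a space with a scalar product, where the length of a weight vector is estimated from above and from below. Mohri and Rostamizadeh [3] give a compact version and observe that the upper estimate is a trace of the kernel matrix. The matrix of signed kernel values is itself a standard object in the study of perceptrons (see [4]).

The shortest earlier proof known to us is Ridgway's, presented by Block and Levin [5] and recently extended by Bauschke and Tung [6]. It shows that each correction brings the weight vector closer to a suitably enlarged separating vector, an idea going back to the relaxation method [7, 8].

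The passage from finitely many errors to zero error probability appears for general learners in [9]. Finite convergence under random selection of constraints is studied in [10].

**4. The method and its scope.** Our proof of Theorem 1 arranges Novikoff's two estimates as a double count, in the manner of Plotkin's bound for codes [11]. We have not met this arrangement in the literature, though it may be folklore. Our proof of Theorem 2 uses a standard device, the easy half of Lévy's conditional Borel–Cantelli lemma, which we prove in the form needed.

The gain is the removal of constructions and steps, and no new inequality is claimed. Section 4 states what is saved and where the comparison is close.

## 2. The Algorithm

Let $x^1,x^2,\ldots\in A\cup B$ be the examples, and let $K_0=0$. On receiving $x^{r+1}$, the algorithm either keeps $K_{r+1}=K_r$ or makes the *correction*

$$K_{r+1}(x)=K_r(x)+s(x^{r+1})K(x,x^{r+1}).$$

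The first example always causes a correction, which we include in the count. Afterwards a correction is made if $s(x^{r+1})K_r(x^{r+1})$ is negative, and is not made if it is positive. The value zero is left unspecified in [1]. Such ties may be corrected always, never, or in one class only, provided the choice is fixed in advance.

Let $y_1,\dots,y_k$ be the examples causing the first $k$ corrections, in order and with repetitions, and put $s_j=s(y_j)$. The function in use when $y_j$ arrives is $\sum_{l<j}s_lK(x,y_l)$. The rule for making a correction therefore gives

$$\sum_{l<j}s_js_lK(y_j,y_l)\le0\qquad(j=1,\dots,k). \tag{3}$$

## 3. Convergence in Finitely Many Steps

**Theorem 1.** Under assumptions (1) and (2), the algorithm makes at most

$$m=\lfloor CD/\varepsilon^2\rfloor$$

corrections on any sequence of points of $A\cup B$.

The proof concerns the symmetric $k\times k$ table with entries $s_js_lK(y_j,y_l)$. Inequality (3) says that in each row the entries to the left of the diagonal have a nonpositive sum.

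**Proof of Theorem 1.** Suppose that at least $k\ge1$ corrections occur, and let $T$ be the sum of all entries of the table. Adding by rows, and using symmetry and (3), we have

$$T=\sum_{j}K(y_j,y_j)+2\sum_{j}\sum_{l<j}s_js_lK(y_j,y_l)\le kD. \tag{4}$$

Adding instead by terms of the series (1), we have

$$T=\sum_i\lambda_i^2t_i^2,\qquad\text{where }t_i=\sum_{j}s_j\varphi_i(y_j). \tag{5}$$

Hence, by (2) and Cauchy's inequality,

$$k\varepsilon\le\sum_{j}s_j\Psi(y_j)=\sum_{i=1}^N\frac{c_i}{\lambda_i}\,\lambda_it_i\le\sqrt{CT}\le\sqrt{CDk}. \tag{6}$$

Thus $k\le CD/\varepsilon^2$. Q.E.D.

**Remark 1.** With $\varepsilon=\inf|\Psi|$ and $D=\sup K(x,x)$, both taken over $A\cup B$, this is the estimate (20), (23) obtained in the proof in [1]. It cannot be improved. Take $A\cup B=\{1,\dots,N\}$, let $\varphi_i$ be the indicator of $i$, and put $\lambda_i=1$ and $c_i=s(i)$. If ties are corrected, the sequence $1,\dots,N$ causes $N=CD/\varepsilon^2$ corrections. (The strict sign printed in (23) of [1] should be read as the weak sign of its (20).)

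The statement of Theorem 1 in [1] asks only for some bound independent of the sequence. For that, even Cauchy's inequality is unnecessary. By (4) and (5), each $|\lambda_it_i|$ is at most $\sqrt{kD}$, so $k\varepsilon\le\sqrt{kD}\sum_{i\le N}|c_i/\lambda_i|$.

**Remark 2.** The extensions noted in [1] need no further argument. If $\Psi$ is an infinite series with $C=\sum_i c_i^2/\lambda_i^2<\infty$, read (6) with $N=\infty$. If $K$ and $\Psi$ are given by integrals over a parameter $\omega$, with $C=\int(c_\omega/\lambda_\omega)^2d\omega<\infty$, replace the sums over $i$ by integrals. The sums over $j$ and $l$ are finite, so all interchanges remain valid.

**Remark 3.** Inequality (4) uses no expansion of the potential. Suppose the algorithm is run with any symmetric function $K'$ such that $|K'(x,y)-K(x,y)|\le\eta<\varepsilon^2/C$ for $x,y\in A\cup B$. Such a function need not admit a linearization space at all. The sum $T'$ of its table is at most $k(D+\eta)$, as in (4). The inequality $T\ge k^2\varepsilon^2/C$ from (6) holds for any list of points, so $T'\ge k^2(\varepsilon^2/C-\eta)$. Consequently

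$$k\le\frac{D+\eta}{\varepsilon^2/C-\eta}.$$

We turn to random examples. Let $\mu$ be a probability distribution on $A\cup B$ for which $A$, $B$, and the $\varphi_i$ are measurable. For $r\ge1$ put

$$p_r=\mu\{x:\ \text{the example }x\text{ would cause a correction of }K_r\}.$$

This number depends only on the function $K_r$. It is a random variable because $K_r(x)$ is jointly measurable in $x^1,\dots,x^r,x$.

**Theorem 2.** Assume (1) and (2), and suppose that

a) the examples are independent and have the common distribution $\mu$;

b) $p_r>0$ whenever $K_r$ does not separate $A$ and $B$.

Then with probability one there is a finite $n$ for which $K_n$ separates $A$ and $B$.

Equivalently, the probability that separation has occurred by step $r$ tends to one as $r\to\infty$. This is Theorem 2\* of [1].

**Proof of Theorem 2.** By a) and Fubini's theorem, $\mathsf E\,p_r$ is the probability of a correction at step $r+1$. Summing and using Theorem 1, we obtain

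$$\mathsf E\sum_{r\ge1}p_r=\mathsf E\,(\text{number of corrections after the first step})\le m.$$

So $\sum p_r$ converges with probability one. From the step $n$ of the last correction onward, all its terms equal $p_n$. Therefore $p_n=0$, and $K_n$ separates by b). Q.E.D.

**Remark 4.** The common distribution in a) is implicit in [1], whose proof uses the same error probability at all steps after the last correction. It cannot simply be omitted.

To see this, let $A=\{a\}$, $B=\{b\}$, $\varphi_1=1$, $\varphi_2=\Psi=s$, $\lambda_1^2=3/2$, and $\lambda_2^2=1/2$. Then $K(a,a)=K(b,b)=2$ and $K(a,b)=1$. Separation occurs exactly when both points have appeared, and until then the missing point is misclassified. Draw the examples independently with $\Pr(x^r=b)=2^{-r-1}$. A correction has positive probability at every step before separation, yet with probability at least $1/2$ the point $b$ never appears.

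## 4. Comparison with the Perceptron Proofs

To apply either classical perceptron argument to the potential function method, one first introduces the vectors

$$z(x)=s(x)\,(\lambda_i\varphi_i(x))_i,\qquad \gamma=(c_1/\lambda_1,\dots,c_N/\lambda_N,0,\dots),\qquad w_j=\sum_{l\le j}z(y_l)$$

in $\ell^2$. The bound on the potential, the margin, and the correction rule are then translated into statements about scalar products.

Novikoff's argument continues by summing the two recursions

$$(\gamma,w_j)\ge(\gamma,w_{j-1})+\varepsilon,\qquad |w_j|^2\le|w_{j-1}|^2+D,$$

and joining the results by the Cauchy–Schwarz inequality. Ridgway's argument continues by choosing $u=(D/\varepsilon)\gamma$, proving

$$|u-w_j|^2\le|u-w_{j-1}|^2-D,$$

and summing. The requirements of the three proofs are as follows.

| | Novikoff, as used in [1] | Ridgway | Section 3 |
|---|---|---|---|
| Translation into a space with a scalar product | yes | yes | no |
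| Recursions to be proved and summed | two | one | none |
| Choice of a scale for the separator | no | yes | no |
| Cauchy's inequality | in $\ell^2$ | no | for $N$ terms, and only for the best constant |

The limits of this comparison should be stated plainly. In vector notation $T=|w_k|^2$, so (4) is the inequality of Lemma 1 in [3], read off the table instead of derived by telescoping. The present proof is thus a shorter route to Novikoff's estimates and does not rest on a different principle. If the vector formulation is granted in advance, Ridgway's proof is about as short as (4)–(6), and we claim no clear advantage over it in that setting. The saving applies to the theorem as posed in [1], in terms of $K$ and $\Psi$, where (3)–(6) are the entire argument.

## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, No. 6, 917–936 (1964).
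2. A. B. J. Novikoff, On convergence proofs on perceptrons, Proc. Symposium on the Mathematical Theory of Automata, Polytechnic Institute of Brooklyn (1962).
3. M. Mohri and A. Rostamizadeh, Perceptron mistake bounds, arXiv:1305.0208 (2013).
4. A. Ramdas and J. Peña, Margins, kernels and non-linear smoothed perceptrons, arXiv:1505.04123 (2015).
5. H. D. Block and S. A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, Proc. Amer. Math. Soc., 26, 229–235 (1970).
6. H. H. Bauschke and Tran Thanh Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265 (2026).
7. S. Agmon, The relaxation method for linear inequalities, Canad. J. Math., 6, 382–392 (1954).
8. T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math., 6, 393–404 (1954).
9. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, A theory of universal learning, arXiv:2011.04483 (2020).
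10. V. I. Kolobov, S. Reich, and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, arXiv:1905.05660 (2019).
11. M. Plotkin, Binary codes with specified minimum distance, IRE Trans. Information Theory, 6, 445–450 (1960).
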